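# A Square-Root Law for Black-Box Localization of Patch Backdoors on Markov Backgrounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dispersion-guided localization finds a backdoor trigger by pasting each of the $n$ patches of one poisoned image onto clean backgrounds, which takes at least $n$ forward passes. We determine how far this cost can be reduced, up to a factor $(\log n)^{3/2}$. In our setting the trigger occupies one cell of a square grid and the backdoor has small error. All backgrounds, including that of the poisoned image, are fresh samples from an unknown nearest-neighbor Markov field with bounded interactions. If the cells are independent, $\Theta(\log n)$ passes are necessary and sufficient. For every fixed positive interaction strength, however small, we construct models on which any black-box method needs $\Omega(\sqrt n/(\log n)^{3/2})$ passes. The bound allows arbitrary adaptive queries, access to the penultimate embedding, and polynomially many clean images. The models are hand-built, have polynomial size, use $O(\log n)$ bits per cell, and exhibit perfect variance collapse. Conversely, $O(\sqrt n)$ label queries and $O((\log\log n)^2)$ clean images suffice for every model in the setting.**

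***Index Terms*—Backdoor attacks, trigger localization, representation dispersion, query complexity, Markov random fields**

## I. Introduction

A patch backdoor makes a classifier output a target label whenever a small pattern appears at a fixed position [2]. After one such input has been caught, an analyst wants to know which part of it is the trigger.

Al Masba, Nishino and Liu [1] answer this with forward passes alone. They paste each candidate patch, at its original coordinates, onto a few clean images, and select the patch whose embeddings vary least. With $n$ candidates and $m$ backgrounds, this takes $nm$ passes.

Their premise suggests a much faster method. If the trigger makes the background irrelevant, one should be able to paste half of the poisoned image at once and bisect. However, pasting creates *seams*, places where neighboring cells come from different images. Clean accuracy and attack success do not constrain a model on inputs with detectable seams. The cost of localization therefore depends on how much area can be pasted without the model noticing.

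We prove the following for single-cell triggers and backdoors of small error.

- **A lower bound.** For every fixed positive interaction strength, there are Markov backgrounds and models that force $\Omega(\sqrt n/(\log n)^{3/2})$ passes from any black-box method with polynomially many clean images. On these models the trigger has dispersion zero and the scan of [1] succeeds.
- **A nearly matching algorithm.** For every nearest-neighbor Markov field with bounded interactions, $O(\sqrt n)$ label queries and $O((\log\log n)^2)$ clean images suffice. No assumption on architecture, training or variance collapse is needed.
- **A jump at independence.** Independent cells need only $\Theta(\log n)$ passes. The exponent of $n$ thus moves from $0$ to $1/2$ as soon as any fixed amount of dependence is allowed.

These are asymptotic, worst-case results. They assume that the poisoned image has a fresh random background and that the weights and earlier layers are hidden.

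## II. Related Work

### A. Localization from a Poisoned Input

SentiNet [3] pastes suspicious regions onto test images. TRIM [4] inpaints segments and watches for a change of label. Both are evaluated empirically. The closest work is [1], whose access model we adopt. Its theorem compares clean and poisoned variances in the two-layer network of Li and Liu [5] and does not address the cost of localization.

### B. Query Complexity and Hardness

Goldwasser et al. [6] construct cryptographically undetectable backdoors whose triggers are not fixed patches. Hwang and Seok [7] exhibit two families of $H$ models for which recovering a working trigger costs $\Theta(\log H)$ and $\Theta(H)$ label queries. Their defender has no poisoned input and queries one listed candidate at a time. Blanc et al. [8] find small certificates of monotone functions with a number of queries logarithmic in the dimension. Our models need not be monotone.

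Slack et al. [9] fool LIME and SHAP with a model that recognizes perturbed inputs. Our construction uses this idea, but must defeat every adaptive strategy using only a weak statistical signal.

### C. Theoretical Insights from Detection Theory

The scale $\sqrt n$ is familiar from the square-root law of steganography, proved for Markov chain covers by Filler, Ker and Fridrich [10]. That law limits independent random changes to a cover. A localizer can instead paste large connected regions and learn from the detector's answers.

Detection of a weak anomalous path in the plane was studied by Arias-Castro et al. [11]. Our local alarm adapts the inverse-distance quadratic statistic of Chatterjee and Zeitouni [12], who credit earlier work on polymers. We also use the Hoeffding decomposition [13, Ch. 8], a union bound over short transcripts as in adaptive data analysis [14], and the Poisson-equation method from random matching [15].

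### D. Positioning of Our Work

To our knowledge, these are the first nearly matching query bounds for localizing a patch from one poisoned image with dependent cells. The main new step bounds the total area that an adaptive sequence of queries can test. The algorithm rests on a pasting inequality that holds for all candidate lists at once.

## III. Methodology

### A. Backdoor Model Specification

An image is an element of $\Sigma^V$. Here $V=\{1,\dots,N\}^2$ is a grid of $n=N^2$ non-overlapping cells, and the finite alphabet $\Sigma$ lists the possible contents of a cell. Let $E$ be the set of nearest-neighbor edges. We color $V$ as a checkerboard.

Write $y[i\leftarrow v]$ for $y$ with cell $i$ replaced by $v$. Write $I[x,S]$ for the image that equals $x$ on $S\subseteq V$ and $I$ elsewhere.

A distribution $\mu$ of full support is **$\kappa$-Markov** if the conditional law $\mu_i(\cdot\mid y)$ of each cell given the others depends only on its neighbors, and

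$$\mu_i(u\mid y)\le\kappa\,\mu_i(u\mid y')\qquad\text{for all } i,u,y,y'. \tag{1}$$

The case $\kappa=1$ is independence. We regard $\mu$ as the law of clean images outside the target class.

A model has a penultimate embedding $\phi$, which determines its label. Let $f(y)=1$ if the label is the target and $f(y)=0$ otherwise. An **instance** consists of $\mu$, a model and a trigger $(i^*,v)$. It has **error at most $\varepsilon$** if, for $Y\sim\mu$,

$$\Pr[f(Y)=1]\le\varepsilon,\qquad \Pr[f(Y[i^*\leftarrow v])=0]\le\varepsilon. \tag{2}$$

After the instance is fixed, $X,I_1,\dots,I_m$ are drawn independently from $\mu$. A **localizer** receives $x=X[i^*\leftarrow v]$ and $I_1,\dots,I_m$. It evaluates $\phi$ and $f$ on $q$ arbitrary, adaptively chosen images and tries to output $i^*$. It may be randomized and computationally unbounded. It knows $\kappa$ but not $\mu$.

In this notation, the dispersion scan of [1] returns the cell $i$ that minimizes the empirical variance of $\phi(I_j[x,\{i\}])$ over $j$.

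### B. Trigger Patch Localization Algorithm

Our algorithm keeps a shrinking list of candidates. From a list of size $s$, each query pastes about $\sqrt s$ random cells. Given $\delta\in(0,1)$, set

$$s_0=n,\quad s_{r+1}=\max\Big\{\frac{s_r^2}{2n},\,s_r^{3/4}\Big\},\quad s_{\min}=(500\sqrt\kappa)^4,\quad \delta_r=\frac{\delta}{12\cdot2^r}.$$

**Algorithm 1** Trigger Localization via Sparse Pasting

**Step 1: Elimination.** For each color class $U$, start with $A=U$. For $r=0,1,\dots$, while $s_r>s_{\min}$:

1. Take $m_r=\lceil50\ln(2/\delta_r)\rceil$ unused clean images, and set
$$p=\frac1{10\sqrt{\kappa s_r}},\qquad Q=\Big\lceil\frac{40}{p}\ln\frac{2s_r}{s_{r+1}\delta_r}\Big\rceil.$$
2. Repeat $Q$ times: choose one of these images $I$ uniformly, put each cell of $A$ into $S$ independently with probability $p$, and query $f(I[x,S])$.
3. Keep the cells that lay in $S$ in at least $0.6pQ$ queries with answer 1. If more than $s_{r+1}$ remain, keep any $\lfloor s_{r+1}\rfloor$ of them.

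**Step 2: Identification.** Paste each survivor of either class alone onto $\lceil4\ln(4s_{\min}/\delta)\rceil$ unused clean images. Return the cell that produces the target label most often.

### C. Construction of the Hard Models

Fix $\kappa>1$ and an integer $\beta\ge1$. Choose $\theta\in(0,1)$ with $\big(\frac{1+\theta}{1-\theta}\big)^4=\kappa$.

*1) Backgrounds:* Let $\Sigma=\{\pm1\}^4\times\{1,\dots,M\}$ with $M=16n^{2\beta+2}$. Each cell $i$ has a secret permutation $\tau_i$ of $\Sigma$. We call $\tau_i(y_i)$ the *hidden value* of the cell, and attach its four signs to the four directions at $i$. For $e\in E$, let $\xi_e(y)$ be the product of the two signs attached to $e$. Define

$$\mu(y)=|\Sigma|^{-n}\prod_{e\in E}\big(1+\theta\,\xi_e(y)\big),\qquad \eta_e=1-\xi_e/\theta. \tag{3}$$

Under $\mu$, the sign pairs of different edges are independent, and each single cell is uniform. The conditional law of cell $i$ is $|\Sigma|^{-1}\prod_{e\ni i}(1+\theta\xi_e)$, so $\mu$ is $\kappa$-Markov. The variable $\eta_e$ has mean 0 in a clean image and mean 1 across a seam between independent images.

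*2) Local Alarms:* Let $d(e,e')$ be the max-norm distance between edge midpoints. Tile the plane by half-open $R\times R$ *blocks*, where the integer $R=R(\theta)\ge2$ is fixed in Lemma 2. Assign each edge to the block containing its midpoint, and discard empty blocks. Each block has at most eight neighbors. Let $W_z$ be the set of edges in block $z$ and its neighbors. Block $z$ *alarms* if

$$H_z:=\sum_{e\ne e'\in W_z}\frac{\eta_e\eta_{e'}}{d(e,e')}>\frac12R\ln R, \tag{4}$$

where the sum is over ordered pairs.

*3) The Model:* Put $\ell=\lceil2\log_2n\rceil$. A *cluster* is a connected set of exactly $\ell$ blocks. An image is *rejected* if either of the following holds, and *accepted* otherwise.

- **(T1)** $\sum_e\eta_e>(4/\theta)\sqrt{n\ln n}$.
- **(T2)** In some cluster, at least half of the blocks alarm.

With $\mathrm{enc}$ a fixed binary encoding of images, define

$$f(y)=\mathbf 1\{y_{i^*}=v\text{ or }y\text{ is rejected}\},\qquad \phi(y)=\big(f(y),\,(1-f(y))\,\mathrm{enc}(y)\big). \tag{5}$$

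Any classifier for the non-target classes can be applied to the second component. Let $\mathcal F_n$ be the family of these instances over all choices of $(\tau_i)$, $i^*$ and $v$.

### D. Theoretical results

We start with independent cells, where pasting leaves no trace and a standard group-testing argument applies.

**Proposition 1.** *For $\kappa=1$ and error at most $\varepsilon$, one clean image and $O(\log(n/\delta))$ label queries locate the trigger with probability at least $1-\delta-10\varepsilon$. Conversely, every $q$-query localizer succeeds with probability at most $2^q/n$ on some instance with $\kappa=1$ and error at most $1/|\Sigma|$.*

With dependent cells, Algorithm 1 still improves quadratically on the scan.

**Theorem 1** (Localization by sparse pasting)**.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. On every $\kappa$-Markov instance of error at most $\varepsilon$, Algorithm 1 returns $i^*$ with probability at least $1-\delta-600\kappa\varepsilon$. It uses $O(\sqrt n)$ label queries and $O((\log\log n)^2)$ clean images. The implied constants depend only on $\kappa$ and $\delta$.*

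Our main result shows that the exponent $1/2$ cannot be lowered, even when the invariance hypothesis of [1] holds exactly.

**Theorem 2** (Square-root lower bound under perfect collapse)**.** *Fix $\kappa>1$, $\delta\in(0,1)$ and an integer $\beta\ge1$. There is $c>0$ such that the following holds for all large $n=N^2$. Every instance in $\mathcal F_n$ is $\kappa$-Markov and has these properties:*

1. *Its error is at most $3n^{-4}$. All images containing the trigger receive the target label and the same embedding.*
2. *The dispersion scan with two clean images returns $i^*$ with probability $1-O(n^{-3})$.*
3. *Cells have $O(\log n)$ bits, and $\phi$ is computed by a Boolean circuit, hence by a ReLU network, of size $n^{O(1)}$.*

*Nevertheless, every localizer with*

$$m\le n^\beta\qquad\text{and}\qquad q\le\frac{c\sqrt n}{(\ln n)^{3/2}}$$

*finds $i^*$ with probability at most $\delta$ on a uniformly random instance of $\mathcal F_n$. This remains true if it may output a list of $\delta n/4$ cells.*

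The two tests block different strategies. Test (T1) limits a query to about $\sqrt n$ seams, so scattered pasting covers little area. A single contour of that length could still enclose half of the image, and (T2) detects such contours. A localizer may learn to hide a contour from (T2), but $q$ answers let it hide long contours in only $O(q)$ rows and columns, enclosing area $O(q^2)$. Both strategies therefore need about $\sqrt n$ queries. The proofs are in the Appendix.

## IV. Comparison with the Dispersion Scan

Table I summarizes the bounds for fixed $\kappa$, small error and constant success probability. We report no experiments.

**TABLE I.** Cost of localization from one poisoned image.

| Setting | Method | Forward passes | Clean images |
|---|---|---|---|
| Any (cost only) | Dispersion scan [1] | $nm$ | $m$ |
| $\kappa=1$ | Proposition 1 | $\Theta(\log n)$ | $1$ |
| $\kappa\ge1$ | Algorithm 1 | $O(\sqrt n)$ | $O((\log\log n)^2)$ |
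| $\kappa>1$, worst case | Any localizer | $\Omega(\sqrt n/(\log n)^{3/2})$ | $n^{O(1)}$ |

## V. Discussion and Limitations

The bounds differ by a factor $(\log n)^{3/2}$, which we do not close. The constants are very large. In particular $R=\exp(O(\theta^{-4}))$, so the theorems give no numerical guarantee at CIFAR-10 resolution.

The hard models are constructed by hand, and we do not claim that training on poisoned data produces them. The lower bound uses a background law that is unknown to the localizer and is not translation invariant. The upper bound assumes a trigger aligned with the cell grid.

The poisoned background must be fresh for any sublinear guarantee to hold. To see this, let $\mu$ and $i^*$ be uniform, and suppose the model knows $x$. Let $\phi(y)=f(y)$ equal 1 when $y_{i^*}=x_{i^*}$ or $y$ agrees with $x$ in at least two cells. The error is at most $n/|\Sigma|$. Each query tests at most one cell, so the success probability is at most $(q+1)/n$.

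## VI. Conclusion and Future Work

On Markov backgrounds with bounded interactions, the cost of locating a single-cell trigger of small error can be reduced from the area of the image to its side length. In the worst case no black-box method improves on this by more than a polylogarithmic factor, even under perfect variance collapse.

It remains open whether the lower bound holds without the logarithmic factor, and whether $O(\sqrt n)$ queries can be combined with a constant number of clean images.

## Appendix

### A. Proof of Proposition 1

Let $S$ be a uniform subset of $V$. Given $S$, the image $I_1[X,S]$ has law $\mu$. By (2), $f(I_1[x,S])$ differs from $\mathbf 1\{i^*\in S\}$ with probability at most $\varepsilon$.

By Markov's inequality, with probability at least $1-10\varepsilon$ over $(X,I_1)$, this disagreement rate over $S$ is at most $0.1$. The disagreement rate with $\mathbf 1\{i\in S\}$ is then at least $0.4$ for every $i\ne i^*$. Query $q$ independent sets and return the cell with the fewest disagreements. By Hoeffding's inequality this fails with probability at most $ne^{-0.045q}$.

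For the converse, take $\mu$, $i^*$ and $v$ uniform, and $\phi(y)=f(y)=\mathbf 1\{y_{i^*}=v\}$. The given images are independent of $i^*$. Once they and the localizer's coins are fixed, at most $2^q$ outputs are possible. ∎

### B. Proof of Theorem 1

**Lemma 1** (Sparse pasting)**.** *Let $\mu$ be $\kappa$-Markov, $U$ a color class, and $h:\Sigma^V\to\{0,1\}$. There is a function $\mathcal E_{h,U}\ge0$ with $\mathbb E_\mu\mathcal E_{h,U}\le\mathbb E_\mu h$ and the following property. Let $y$ be any image, let $I\sim\mu$, and independently let $S\subseteq U$ contain each $i$ independently with any probability $p_i$. Then*

$$\big(\mathbb E\,h(I[y,S])\big)^2\le\mathcal E_{h,U}(y)\prod_{i\in U}(1+\kappa p_i^2). \tag{6}$$

*Proof.* Given the values $b$ of $I$ outside $U$, the cells in $U$ have a product law $\nu_b$. Take the Hoeffding decomposition $h(\cdot,b)=\sum_{T\subseteq U}h_T^b$ under $\nu_b$. Each $h_T^b$ depends only on the cells in $T$ and has mean zero in each of them. Moreover $\sum_T\mathbb E_{\nu_b}(h_T^b)^2=\mathbb E[h^2\mid b]$.

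Averaging over the unpasted cells removes every term with $T\not\subseteq S$. Hence

$$\mathbb E\,h(I[y,S])=\mathbb E_b\sum_T h_T^b(y_T)\prod_{i\in T}p_i .$$

Cauchy–Schwarz gives (6) with $\mathcal E_{h,U}(y)=\mathbb E_b\sum_T\kappa^{-|T|}h_T^b(y_T)^2$.

The marginal of $\mu$ on $T$ is a mixture of marginals of the laws $\nu_{b'}$. By (1), it is at most $\kappa^{|T|}$ times the marginal of any $\nu_b$. Therefore $\mathbb E_\mu\mathcal E_{h,U}\le\mathbb E_\mu h^2=\mathbb E_\mu h$. ∎

*A good poisoned image.* Apply Lemma 1 to $h=f$ on both classes, and to $h(y)=1-f(y[i^*\leftarrow v])$ on the class of $i^*$. With probability at least $1-600\kappa\varepsilon$, all three values $\mathcal E_{h,U}(X)$ are at most $1/(200\kappa)$. Fix such an $X$.

The product in (6) is at most $2\kappa$ for every pasting rule in the algorithm. It is at most $e^{1/100}$ in Step 1 and at most $1+\kappa$ in Step 2. Apply (6) with $y=X$, after setting $p_{i^*}=0$. Whatever the current list is, a query on a fresh background returns 1 with probability at most $0.1$ given $i^*\notin S$, and at least $0.9$ given $i^*\in S$.

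*One round.* Condition on the past, and suppose that $i^*\in A$ and $|A|\le s_r$. Let $G(S)$ be the average of $f(I[x,S])$ over the $m_r$ backgrounds of this round. By Hoeffding's inequality, except with probability $2e^{-m_r/50}\le\delta_r$,

$$\mathbb E_S[G\mid i^*\notin S]\le0.2,\qquad \mathbb E_S[G\mid i^*\in S]\ge0.8.$$

Fix such backgrounds. Then $\mathbb E G\le0.2+p\le0.3$. Call $i\in A$ *heavy* if $\mathbb E[G\mid i\in S]>0.4$. Bessel's inequality gives

$$\frac p{1-p}\sum_{i\in A}\big(\mathbb E[G\mid i\in S]-\mathbb EG\big)^2\le\operatorname{Var}G\le\frac14 .$$

So at most $25/p=250\sqrt{\kappa s_r}\le s_r^{3/4}/2\le s_{r+1}/2$ cells are heavy.

The count of cell $i$ is binomial with mean $pQ\,\mathbb E[G\mid i\in S]$. By Chernoff's bounds, the probability that $i^*$ falls below the threshold is at most

$$e^{-pQ/40}\le\frac{s_{r+1}\delta_r}{2s_r},$$

and the same bound holds for a given non-heavy cell reaching it. By Markov's inequality, at most $s_{r+1}/2$ non-heavy cells reach it, except with probability $\delta_r$. Thus, except with probability $3\delta_r$, the cell $i^*$ is kept and no truncation occurs. Summing over rounds gives failure probability at most $\delta/2$.

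*Identification.* At most $2s_{\min}$ cells survive. The target rate is at least $0.9$ for $i^*$ and at most $0.1$ for the others. By Hoeffding's inequality and a union bound, Step 2 fails with probability at most $\delta/2$.

*Cost.* While the first term defining $s_{r+1}$ is the larger, $s_r=2^{1-2^r}n$. Once the second term is the larger it stays so, and $\ln s_r$ then shrinks by a factor $3/4$ per round. There are therefore $O(\log\log n)$ rounds. Since $m_r=O(r+1)$, they use $O((\log\log n)^2)$ images.

In every round $2\le s_r/s_{r+1}\le2n/s_r$, so $2^r\le n/s_r$. Round $r$ therefore makes $O(\sqrt{s_r}\ln(2n/s_r))=O(2^{-r/4}\sqrt n)$ queries, and the total is $O(\sqrt n)$. ∎

### C. Proof of Theorem 2

Call two edges *adjacent* if they lie on a common unit square of the grid. Adjacent edges have $d\le1$. Components of edge sets refer to this adjacency. A component *touches* a block if it has an edge in that block.

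#### 1) The local alarm

**Lemma 2.** *Let $\alpha=2^{-180}$. There is $R=\exp(O(\theta^{-4}))$ with the following property. Let the $\xi_e$ be independent signs with mean 0 on a set $\Gamma\subseteq E$ and mean $\theta$ elsewhere. If $\Gamma=\emptyset$, block $z$ alarms with probability at most $\alpha$. If a component of $\Gamma$ with at least $R$ edges touches $z$, then $z$ alarms with probability at least $1-\alpha$.*

*Proof.* In this proof $C$ is an absolute constant. Write $\eta_e=\mathbf 1_\Gamma(e)+\zeta_e$, where the $\zeta_e$ are independent and centered, with variance at most $\theta^{-2}$. Put $\Gamma_z=\Gamma\cap W_z$ and

$$P_e=\sum_{e'\in\Gamma_z\setminus\{e\}}\frac1{d(e,e')},\qquad D=\sum_{e\in\Gamma_z}P_e=\mathbb EH_z .$$

With sums over $W_z$,

$$H_z-D=2\sum_e\zeta_eP_e+\sum_{e\ne e'}\frac{\zeta_e\zeta_{e'}}{d(e,e')} .$$

We have $|W_z|\le CR^2$. For each $e'\in W_z$, we also have $\sum_{e\neq e'}d(e,e')^{-1}\le CR$ and $\sum_{e\ne e'}d(e,e')^{-2}\le C\ln R$. For distinct edges, the triangle inequality gives

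$$\frac1{d(e,e')d(e,e'')}\le\frac1{d(e',e'')}\Big(\frac1{d(e,e')}+\frac1{d(e,e'')}\Big).$$

Expanding the square therefore gives $\sum_eP_e^2\le CR^2\ln R+CRD$. Distinct multilinear monomials in $\zeta$ are orthogonal, so

$$\operatorname{Var}H_z\le C\theta^{-4}(R^2\ln R+RD).$$

If $\Gamma=\emptyset$, then $D=0$. In the other case, $\Gamma$ contains a connected set of $R$ edges with one edge in $z$, and this set lies in $W_z$. From each of its edges, the $j$th nearest other edge of the set is within distance $j$. Hence $D\ge R\sum_{j<R}1/j\ge R\ln R$.

In both cases Chebyshev's inequality bounds the error probability by $C\theta^{-4}/\ln R$. Choose $R$ to make this at most $\alpha$. ∎

From now on, $C$ depends only on $\theta$ and $\beta$, and $n$ is large enough that $R\le\ell$ and $\ell R<N$.

We record two counting facts. First, a cluster is traced by a walk of fewer than $2\ell$ steps around a spanning tree. So there are at most $n\,64^\ell\le128^\ell$ clusters.

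Second, take $k$ distinct blocks. Suppose each block $z$ has an event of probability at most $\alpha$, determined by variables attached to the edges of $W_z$, and that variables of different edges are independent. Blocks whose indices agree modulo 3 in both coordinates have disjoint sets $W_z$. Any $k/2$ of the events thus include at least $k/18$ independent ones, so

$$\Pr[\text{at least half of the events occur}]\le2^k\alpha^{k/18}=512^{-k}. \tag{7}$$

#### 2) Properties 1–3

Under $\mu$, (T1) has probability at most $n^{-4}$ by Hoeffding's inequality. By (7), (T2) has probability at most $128^\ell512^{-\ell}\le n^{-4}$. Also $\Pr[Y_{i^*}=v]=1/|\Sigma|\le n^{-4}$. Together with (5), this proves Property 1.

Cell $i^*$ has dispersion zero. For $i\ne i^*$, the symbol $x_i$ is uniform, so $I_j[x,\{i\}]$ has density at most $(1-\theta)^{-4}\le\kappa$ with respect to $\mu$. With probability $1-O(n^{-3})$, all $2(n-1)$ of these images have $f=0$, and $I_1$ and $I_2$ differ at $i^*$. Every $i\neq i^*$ then has positive dispersion, which proves Property 2.

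The permutations are tables of polynomial size. Test (T1) is a count, each alarm reads $O(1)$ signs, and there are polynomially many clusters. This proves Property 3.

#### 3) Reduction to a decision tree

By averaging, assume that the localizer is deterministic. Take $c\le1$, and add dummy queries so that $q=\lfloor c\sqrt n/(\ln n)^{3/2}\rfloor$. For large $n$ we have $\ell\le q\le2^\ell$. By (5), a query $y$ reveals only the bit $f(y)$.

Give each symbol seen at cell $i$ a *source*:

- The symbol $x_i$ has source 0.
- The symbol of $I_j$ at $i$ has source $j$.
- Any other symbol, first used at $i$ in query $t$, has source $m+2t-1$ or $m+2t$ according to the color of $i$.

There are $L=m+2q+1\le4n^\beta$ sources.

Consider the following *ideal experiment*. For each source, independently draw an array of signs distributed as the hidden signs of a sample from (3). Independently draw a uniform $i^*$ and, at each cell, $m+1$ uniformly random distinct symbols to display as the given images. A query now specifies a *source map* $a:V\to\{0,\dots,L-1\}$. Cell $i$ receives the signs that source $a(i)$ has at $i$, and these define $\eta_e(a)$. The answer is 1 exactly when $a(i^*)=0$ or these signs are rejected.

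The real and ideal experiments can be coupled so that $i^*$ and the localizer's view agree, except with probability $nL^2/M\le1/n$. To see this, draw the hidden values of the given images first and reveal the permutations only as needed.

- At each cell these $m+1$ values are distinct, except with probability $\binom{m+1}2/M$. When they are distinct, the displayed symbols are uniform distinct symbols, independent of the hidden values.
- Each of the at most $nq$ new symbols has a hidden value that is uniform among the unused ones. This law is within total variation $L/M$ of uniform. In the ideal experiment, the signs of a source on one color class are exactly independent and uniform.
- The signs of source 0 at $i^*$ never affect an answer, because every query using them returns 1.

Work in the ideal experiment and condition on the displayed symbols. The localizer becomes a fixed binary tree of depth $q$, with a source map at each internal node. The tree, the signs and $i^*$ are independent.

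For a map $a$, let $\Gamma(a)$ be its set of seams, the edges whose endpoints have different sources. For fixed $a$, the edge products are independent, with mean 0 on $\Gamma(a)$ and mean $\theta$ elsewhere.

A component of $\Gamma(a)$ is *long* if it touches at least $\ell$ blocks, and *short* otherwise. Let $\Gamma_{\rm long}(a)$ be the union of the long components. A component *cuts* a row if it contains a horizontal edge of that row, and cuts a column if it contains a vertical edge of that column.

#### 4) Long components

**Lemma 3.** *With probability at least $1-n^{-2}$, the following holds for every root-to-leaf path. The long components of all accepted maps on the path together cut at most $Cq$ rows and $Cq$ columns, and their union has at most $Cq\ln n$ edges.*

*Proof.* Say that a cluster *belongs* to a map if each of its blocks is touched by a long component of that map. Put $t=\lceil q/\ell\rceil+1\le3q/\ell$.

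Fix a path and $t$ disjoint clusters, each assigned to a map on the path to which it belongs. There are at most $2^q(q\,128^\ell)^t\le2^q256^{t\ell}$ such choices.

A long component has at least $\ell\ge R$ edges. By Lemma 2, each of the $t\ell$ blocks fails to alarm in its assigned map with probability at most $\alpha$. This event depends only on the signs, of all sources, attached to $W_z$. If all the assigned maps are accepted, then by (T2) at least half of these blocks fail to alarm. By (7), the probability that this happens for some choice is at most

$$2^q\,256^{t\ell}\,512^{-t\ell}=2^{q-t\ell}\le2^{-\ell}\le n^{-2}.$$

Outside this event, fix any path and take a maximal disjoint family of clusters belonging to its accepted maps. The family has fewer than $t$ members.

The blocks touched by a long component form a connected set of size at least $\ell$. So each of them lies in a cluster belonging to the same map. If that map is accepted, the cluster intersects a member of the family, by maximality. All long components of accepted maps therefore have their edge midpoints in fewer than $t$ squares of side $5\ell R$. These squares account for $O(t\ell R)$ rows and columns and $O(t\ell^2R^2)$ edges. ∎

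#### 5) Decomposing a source map

Fix $a$, and let $\chi(i)\in\mathbb R^L$ be the unit vector indexed by $a(i)$. Orient each edge $e=(e^-,e^+)$ in the direction of increasing coordinate, and put $\nabla\chi(e)=\chi(e^+)-\chi(e^-)$. This vector has $\ell_1$ norm 2 on seams and vanishes elsewhere.

Let $\gamma$ be a component of $\Gamma(a)$. All seams on a unit square lie in one component, so $\mathbf 1_\gamma\nabla\chi$ has zero circulation around every unit square. It is therefore the gradient of some $\chi_\gamma:V\to\mathbb R^L$.

Suppose $\gamma$ leaves some row and some column uncut. The function $\chi_\gamma$ is constant along each uncut row and each uncut column. These rows and columns cross, so the constants agree, and we normalize them to zero. Then $\chi_\gamma$ vanishes outside

$$\operatorname{Box}(\gamma)=\{i:\gamma\text{ cuts both the row and the column of }i\}.$$

Moreover, $\chi-\sum_\gamma\chi_\gamma$ has zero gradient. Hence, if every component leaves a row and a column uncut,

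$$a\text{ is constant outside }\textstyle\bigcup_\gamma\operatorname{Box}(\gamma). \tag{8}$$

A short component cuts at most $w:=\ell R<N$ rows and at most $w$ columns. It also cuts at most $|\gamma|$ rows, so

$$\sum_{\gamma\text{ short}}|\operatorname{Box}(\gamma)|\le w\,|\Gamma(a)|. \tag{9}$$

Put $u=\sum_{\gamma\text{ short}}\chi_\gamma$. Let $k_i$ count the horizontal seams in the row of $i$ whose midpoints are within distance $w$ of $i$. Each short component has an uncut column within distance $w$ of $i$. Summing its gradient along the row from that column, and then summing over components, gives $\|u(i)\|_1\le2k_i$. Since $k_i\le2w$ and $\sum_ik_i\le2w|\Gamma(a)|$,

$$\sum_i\|u(i)\|_2^2\le16w^2|\Gamma(a)|. \tag{10}$$

#### 6) Seams cannot be offset

A localizer could try to pass (T1) by combining regions whose sums of $\eta$ are unusually low. The next lemma limits what this can gain.

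**Lemma 4.** *With probability $1-O(1/n)$, every map $a$ in the tree satisfies*

$$\sum_e\eta_e(a)\ge|\Gamma(a)|-C\Big(\sqrt{n\ln n}+\sqrt{q|\Gamma(a)|}\,\ln n+|\Gamma_{\rm long}(a)|\ln n\Big).$$

*Proof.* Let $\eta_e^s$ be the edge variable within source $s$, and put $g^s(i)=\sum_{e:\,e^-=i}\eta_e^s$. The variables $g^s(i)$ are independent, centered and bounded by $4/\theta$. A bar denotes the average over $V$, viewed as a constant function. With inner products summed over cells and sources,

$$\sum_e\eta_e(a)=J+\langle g-\bar g,u\rangle+\langle\bar g,\chi\rangle+\langle g-\bar g,\chi-u\rangle,$$

where $J=\sum_{e\in\Gamma(a)}\big(\eta_e(a)-\eta_e^{a(e^-)}\big)$.

*The first two terms.* The summands of $J$ are independent and bounded, with mean 1. Also $\langle g-\bar g,u\rangle=\langle g,u-\bar u\rangle$, and (10) gives $\|u-\bar u\|_2\le4w\sqrt{|\Gamma(a)|}$. By Hoeffding's inequality, each of the bounds

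$$J\ge|\Gamma(a)|-C\sqrt{q|\Gamma(a)|},\qquad\langle g-\bar g,u\rangle\ge-Cw\sqrt{q|\Gamma(a)|}$$

fails with probability at most $4^{-q}$. The tree has fewer than $2^q$ maps. So both bounds hold for all of them, except with probability $2^{1-q}\le2n^{-2}$.

*The third term.* For every map, $|\langle\bar g,\chi\rangle|\le\max_s|\sum_ig^s(i)|$. Since $L\le4n^\beta$, this is at most $C\sqrt{n\ln n}$, except with probability $1/n$.

*The fourth term.* Let $\Delta=\nabla^{\mathsf T}\nabla$ be the grid Laplacian, with pseudoinverse $\Delta^+$, and put $F^s=\nabla\Delta^+g^s$. Then $g^s-\bar g^s=\nabla^{\mathsf T}F^s$. The gradient of $\chi-u$ equals $\nabla\chi$ on $\Gamma_{\rm long}(a)$ and vanishes elsewhere. Hence

$$|\langle g-\bar g,\chi-u\rangle|\le2|\Gamma_{\rm long}(a)|\max_{s,e}|F^s(e)|.$$

For $k\in\{0,\dots,N-1\}^2$, the orthonormal eigenfunctions and eigenvalues of $\Delta$ are

$$\psi_k(i)=c_k\prod_{j=1}^2\cos\frac{\pi k_j(i_j-\frac12)}N,\qquad\lambda_k=4\sum_{j=1}^2\sin^2\frac{\pi k_j}{2N}\ge\frac{4\|k\|_2^2}n,$$

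with $0<c_k\le2/N$. It follows that $(\nabla\psi_k(e))^2\le4\lambda_k/n$. Thus $F^s(e)$ is a linear form in $g^s$ whose coefficient vector has squared norm

$$\sum_{k\ne0}\frac{(\nabla\psi_k(e))^2}{\lambda_k^2}\le\sum_{k\ne0}\frac1{\|k\|_2^2}\le C\ln n .$$

Apply Hoeffding's inequality and a union bound over the at most $2nL$ pairs $(s,e)$. This gives $\max_{s,e}|F^s(e)|\le C\ln n$, except with probability $1/n$. Adding the four bounds and using $w\le C\ln n$ proves the lemma. ∎

#### 7) Completing the proof

Define the *reference path* in the tree by answering 1 exactly when the current map is rejected or source 0 occupies more than half of the cells. This path depends on the signs but not on $i^*$.

Fix signs for which Lemmas 3 and 4 hold, and let $a$ be an accepted map on the reference path. Since (T1) does not hold for $a$, the two lemmas give

$$|\Gamma(a)|\le C\Big(\sqrt{n\ln n}+\sqrt{q|\Gamma(a)|}\,\ln n+q\ln^2n\Big).$$

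Absorbing the middle term by the arithmetic–geometric mean inequality, and using $q\le\sqrt n/(\ln n)^{3/2}$, we obtain

$$|\Gamma(a)|\le C\big(\sqrt{n\ln n}+q\ln^2n\big)\le C\sqrt{n\ln n}.$$

For large $n$ we have $Cq<N$, so by Lemma 3 every long component of $a$ also leaves a row and a column uncut. Let $Z$ be the union of the boxes of all components of all accepted maps on the reference path. Bound the short boxes by (9) and the long boxes by Lemma 3:

$$|Z|\le qw\cdot C\sqrt{n\ln n}+(Cq)^2\le C'cn ,$$

where $C'$ does not depend on $c$. Choose $c$ so that $C'c\le\delta/2$. Then $|Z|\le\delta n/2<n/2$.

By (8), each accepted map on the reference path is constant outside $Z$. Its value there is therefore its majority source. If $i^*\notin Z$, such a map has $a(i^*)=0$ exactly when source 0 is in the majority. Rejected maps receive answer 1 under both rules. By induction on the queries, the actual run follows the reference path whenever $i^*\notin Z$.

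The localizer can thus succeed only if $i^*$ lies in $Z$ or in the list output at the end of the reference path. Neither set depends on the uniform cell $i^*$. Including the exceptional events and the coupling error, its success probability is at most

$$\frac\delta2+\frac\delta4+O\Big(\frac1n\Big)\le\delta$$

for all large $n$. ∎
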